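# Clustering Network Layers Whose Communities Are Undetectable: Sharp Thresholds in a Dynamic Mixture Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Before information can be shared across the layers of a multilayer-dynamic network, one must decide which layers belong together. We determine how long the network must be observed for this to be possible in a symmetric dynamic mixture block model with known parameters. The $M$ layers fall into $G$ classes, and each class has its own $K$ communities, whose memberships drift as Markov chains. There are $T\sim\tau M$ time points, the number of nodes is polynomially related to $M$, and the degree summed over layers diverges, arbitrarily slowly.

We find an explicit constant $\tau_{\rm alg}$. Above it, a polynomial-time algorithm clusters the layers better than chance. Below it, all polynomials of degree up to a small power of $M$ fail. For $K=2$ and signal below the community detection threshold, we also compute the limiting mutual information and the exact threshold $\tau_{\rm stat}$ for unrestricted procedures. Both thresholds are finite. Layers can therefore be clustered efficiently when no procedure can estimate their communities, even with the classes revealed. For $G=K=2$, the thresholds coincide up to $0.9$ times the detection threshold, and they can differ closer to it.

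## 1 Introduction

Trade statistics record, for each product and each year, which countries trade with one another. They form a multilayer-dynamic network whose layers are the products. Some products follow the same trading blocs and others do not, so layers should be pooled only within related groups. Huang et al. (2026) formalize this through a dynamic mixture multilayer model, in which every layer has a fixed latent class and every class has its own evolving communities. Their method TLC-MuDySC first clusters the layers and then smooths eigenspaces within each cluster. Its first stage is supported only by simulations, which leaves open when the classes can be learned at all.

Layer clustering has mainly been studied for static networks. Jing et al. (2021) introduced the mixture multilayer block model and a tensor method for it. Fan et al. (2022) proposed alternating minimization, and Lyu et al. (2023) obtained minimax error rates. These guarantees concern signals strong enough for the node communities to be estimated too. Lei et al. (2024) located a computational gap in multilayer community detection, up to logarithmic factors.

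Sharp constants have been obtained for node clustering when the relation between the networks is known. Ghasemian et al. (2016) predicted the threshold under Markov dynamics. Gong et al. (2026) proved the threshold for a fixed number of correlated layers, using cycles whose edges come from different layers, and Yang et al. (2026) treated Gaussian multi-view models. Below the detection threshold, cycles still carry a bounded amount of information (Mossel et al., 2015; Banerjee, 2018). Le Minh (2027) pools this information over independent networks to estimate a population parameter of fixed dimension.

The model of Huang et al. (2026) has a feature that is absent from these works: communities are eventually forgotten, while classes persist. We show that the bounded information left by each time point accumulates until it reveals the classes of a growing number of layers. We work in the symmetric model and asymptotic regime of Section 2.1, where $T/M\to\tau$. Our contributions are as follows.

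- First, for all fixed $G$, $K$ and drift rates, we give a polynomial-time algorithm that clusters the layers better than chance when $\tau>\tau_{\rm alg}$. We prove a low-degree lower bound with the same constant.
- Second, for $K=2$ and below the community detection threshold, we show that the network carries asymptotically as much information about the classes as a mixture of spiked Gaussian tensors of all orders. This gives the exact statistical threshold $\tau_{\rm stat}$. Above the detection threshold, every $\tau>0$ suffices statistically.
- Third, for $G=K=2$, we show that the algorithm's threshold is optimal among all procedures when the signal is at most $0.9$ times the detection threshold. We also exhibit a gap between the two thresholds at stronger signals.

Section 2 presents the model, the method and the main theorems. Section 3 applies them to two classes, and Section 4 concludes. Appendices A–E contain the proofs.

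## 2 Layer clustering for multilayer-dynamic networks

### 2.1 Model

There are $n$ nodes, $M$ layers and $T$ time points. Fix $G,K\ge2$ and $r\in(0,1]$, and put $\rho=1-r$. The classes $c_1,\dots,c_M$ are independent and uniform on $[G]$.

For each class $g$ and node $i$, the community $z_{g,t}(i)$ starts uniform on $[K]$. At each time step it is redrawn uniformly with probability $r$ and is kept otherwise. These chains are independent of one another and of $c$.

An *entry* is a triple $e=(m,t,\{i,j\})$ with $i\ne j$. Given $(c,z)$, the observations $A=(A_e)$ are independent, with
$$
A_e\sim\mathrm{Bernoulli}\big(p(1+\epsilon X_e)\big),\qquad X_e=K\,\mathbf 1\{z_{c_m,t}(i)=z_{c_m,t}(j)\}-1 .
$$
This is the mixture model of Huang et al. (2026, Appendix F), with a symmetric connectivity matrix and the redrawing rule of their simulations. The parameters are known.

Put $\sigma^2=p\epsilon^2/(1-p)$. **Throughout the paper**, $M\to\infty$ and
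$$
\frac TM\to\tau\in(0,\infty),\quad \frac{nM\sigma^2}{G}\to\lambda\in(0,\infty),\quad \log n\asymp\log M,\quad p\le\frac12,\quad 0<\epsilon\to0. \tag{1}
$$
Thus $\lambda$ is the signal-to-noise ratio of one whole class at one time point. Given the other conditions, $\epsilon\to0$ is equivalent to $nMp\to\infty$. The expected degree of a single network may tend to zero.

The accuracy of an estimator is
$$
\mathrm{acc}(\hat c,c)=\max_\pi \frac1M\#\{m:\hat c_m=\pi(c_m)\}\ge \frac1G,
$$
where $\pi$ ranges over the permutations of $[G]$. An estimator achieves *weak recovery* if $\liminf\mathbb E\,\mathrm{acc}>1/G$. Weak recovery is *impossible* if $\mathbb E\,\mathrm{acc}\to1/G$ for every estimator. We write $\chi_{ab}=\mathbf 1\{c_a=c_b\}-1/G$.

The dynamics enter through
$$
f(\omega)=\sum_{t\in\mathbb Z}\rho^{2|t|}e^{\mathrm it\omega},\qquad S=\max f=\frac{1+\rho^2}{1-\rho^2},\qquad f_k=\int f^k .
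$$
Here $0^0=1$, and integrals of functions of $\omega$ are averages over $[-\pi,\pi]$.

### 2.2 Method

A *cycle* $\mathcal C$ of length $k\ge2$ is a set of entries $(m_l,t_l,\{i_l,i_{l+1}\})$, $l\in\mathbb Z/k$, with distinct nodes $i_l$ and distinct layers $m_l$. Define
$$
Y_e=\frac{A_e-p}{\sqrt{p(1-p)}},\qquad Y_{\mathcal C}=\prod_{e\in\mathcal C}Y_e,\qquad w(\mathcal C)=(K-1)\prod_l\rho^{|t_l-t_{l+1}|}.
$$
Given $c$, the mean of $Y_{\mathcal C}$ is $\sigma^kw(\mathcal C)$ if all layers of $\mathcal C$ have the same class, and is zero otherwise. Cycles therefore compare layers without estimating any community.

The algorithm uses fixed integers $B,k_0,\ell$ and constants $\zeta,\delta\in(0,1)$, chosen in Appendix A.

1. *Similarities.* Cut time into $N=\lfloor T/B\rfloor$ windows of length $B$. For window $s$ and layers $a\ne b$, set
$$
\Gamma^s_{ab}=\sum_{\mathcal C}G^{1-|\mathcal C|}\sigma^{|\mathcal C|}w(\mathcal C)Y_{\mathcal C}.
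$$
The sum is over cycles of length at most $k_0$ that lie in window $s$ and use both layers. Set $\Gamma^s_{aa}=0$.

2. *Initialization.* Let $F_{ab}=\sum\prod_{l=1}^{\ell}\Gamma^{s_l}_{a_{l-1}a_l}$. The sum is over distinct layers $a=a_0,\dots,a_\ell=b$ and distinct windows $s_l\le(1-\zeta)N$. Let $d_0$ be the power of two in $[\delta M,2\delta M)$. Let $E_0$ be spanned by the top $d_0$ eigenvectors of the compression of $F$ to $\mathbf 1^\perp$.

3. *Refinement.* While $d_j>4G$, add up $\Gamma^s$ over $N_j=\lceil\sqrt{d_jM}\rceil$ unused windows and compress the sum to $E_j$. Let $E_{j+1}$ be spanned by its top $d_{j+1}=d_j/2$ eigenvectors.

4. *Rounding.* Draw a uniform unit vector $x$ from the last subspace, and let $y_a$ be $\delta\sqrt M x_a$ clipped to $[-1,1]$. Independently for each $a$, set $\hat c_a=1$ with probability $(1+y_a)/2$, and set $\hat c_a=2$ otherwise.

The number of arithmetic operations is polynomial in $M$. Step 2 uses self-avoiding paths, following Massoulié (2014) and Hopkins and Steurer (2017). Step 3 allows these paths to have constant length.

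### 2.3 Threshold analysis

Define
$$
\Lambda=\frac{(K-1)^2\tau\lambda^2}{2}\sum_{k\ge2}(k-1)\Big(\frac\lambda G\Big)^{k-2}f_k . \tag{2}
$$
Summing the series gives $\Lambda=\tau/\tau_{\rm alg}$, where
$$
\tau_{\rm alg}=\frac{2}{(K-1)^2}\left[\int\Big(\frac{\lambda f}{1-\lambda f/G}\Big)^2\right]^{-1}\quad\text{if }\lambda S<G.
$$
If $\lambda S\ge G$, the series diverges and we set $\tau_{\rm alg}=0$.

**Theorem 1 (Computational threshold).** *Assume (1).*

*(a) If $\tau>\tau_{\rm alg}$, then the algorithm of Section 2.2, with suitable constants, achieves weak recovery.*

*(b) If $\tau<\tau_{\rm alg}$, there is $\delta_*>0$ such that, for large $M$, every polynomial $\Phi$ of degree at most $M^{\delta_*}$ satisfies*
$$
\big(\mathbb E[\Phi(A)\chi_{12}]\big)^2\le M^{-1/2}\,\mathbb E\,\Phi(A)^2 .
$$

*Proof sketch of Theorem 1*: The matrix $\sum_s\Gamma^s$ has signal eigenvalue about $\Lambda$ and entrywise variance about $\Lambda/M$. When $\Lambda>1$, Step 2 captures part of the signal in a small subspace, and Step 3 shrinks that subspace at a summable loss. For (b), we bound the correlation by a sum of squared cumulants. Its main terms are chains of cycles, in which each cycle costs a factor $\Lambda$. See Appendices A and B.

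**Remark 1.** When $r=1$, the condition $\tau>\tau_{\rm alg}$ reads
$$
\frac\lambda G+(K-1)\lambda\sqrt{\frac\tau2}>1 .
$$
The first term is the signal-to-noise ratio of the network summed over all layers. The second is the square root of the $k=2$ term of (2), which corresponds to the Gram matrix of the layer-mode unfolding. The two ratios add, so recovery can be possible when each is below one.

**Remark 2.** Part (b) is unconditional as a statement about polynomials. It is the usual form of evidence for computational hardness (Schramm and Wein, 2022; Sohn and Wein, 2025), but it is not a lower bound for all efficient algorithms.

We turn to unrestricted procedures. Let $K=2$ and $\lambda S<1$. For a $G\times G$ matrix $R$ with entries in $[0,1/G]$, put
$$
\xi(R)=\sum_{k\ge2}\frac{f_k}{2k}\sum_{g,g'}(G\lambda R_{gg'})^k,\qquad R_0=\frac{\mathbf 1\mathbf 1^\top}{G^2},\qquad R_1=\frac{I_G}{G}.
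$$
For a positive semidefinite matrix $h$, consider observing $\sqrt h\,e_g+Z$, where $g$ is uniform on $[G]$, $e_g$ is the $g$th basis vector and $Z\sim N(0,I_G)$. Let $i(h)$ be the mutual information of this channel and $\varpi$ the vector of posterior probabilities. Define
$$
R(h)=\mathbb E\,\varpi\varpi^\top,\qquad J(h)=i(h)-\tfrac12\langle h,R_1-R(h)\rangle,
$$
$$
\tau_{\rm stat}=\inf_{h\succeq0:\,R(h)\ne R_0}\frac{2J(h)}{\xi(R(h))-\xi(R_0)} .
$$

**Theorem 2 (Statistical threshold).** *Assume (1).*

*(a) If $K=2$ and $\lambda S<1$, then*
$$
\frac1M I(c;A)\to\mathcal I(\tau):=\inf_{h\succeq0}\Big\{J(h)+\frac\tau2\big[\xi(R_1)-\xi(R(h))\big]\Big\}. \tag{3}
$$
*Weak recovery is achievable if $\tau>\tau_{\rm stat}$ and impossible if $\tau<\tau_{\rm stat}$.*

*(b) If $K=2$ and $\lambda S<1$, then the communities cannot be estimated even given the classes. Uniformly in $e$,*
$$
\mathbb E\big[\mathbb E[X_e\mid A,c]^2\big]=O(1/n).
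$$

*(c) If $\lambda S>1$, then for every $K\ge2$ and $\tau>0$ some estimator satisfies $\mathbb E\,\mathrm{acc}\to1$.*

*Proof sketch of Theorem 2*: Information percolation gives (b) and bounds the relative entropy of the data from pure noise. Short cycles within windows already attain this bound, so they are approximately sufficient. They are also asymptotically Gaussian. We may therefore replace the windows one at a time by Gaussian tensors, although the windows are dependent. See Appendix C.

**Remark 3.** Since $\tau_{\rm alg}$ is finite, Theorems 1(a) and 2(b) apply together whenever $K=2$, $\lambda S<1$ and $\tau$ is large. Layers are then grouped by their shared communities, although those communities cannot be found. The effect has no static counterpart, because Lemma A3 shows that the data carry only $O(T)$ information about $c$.

**Remark 4.** If $1<\lambda S<G$ and $\tau<\tau_{\rm alg}$, almost all layers can be classified correctly, yet low-degree polynomials fail.

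## 3 Application to two layer classes

Let $G=K=2$ and $\lambda S<1$, and put $\kappa=\lambda f/(2-\lambda f)$. Let $\gamma(q)$ be the inverse of $q(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma Z)$, where $Z\sim N(0,1)$.

**Corollary 1.** *In this setting,*
$$
\tau_{\rm alg}=\frac1{2\int\kappa^2},\qquad \tau_{\rm stat}=\inf_{0<q<1}\frac{\int_0^q\gamma(y)\,dy}{-\int\log(1-\kappa^2q^2)} .
$$
*If $\lambda S\le0.9$, then $\tau_{\rm stat}=\tau_{\rm alg}$. If $r=1$ and $0.99\le\lambda<1$, then $\tau_{\rm stat}<1/2<\tau_{\rm alg}$.*

For $r=1$ and $\lambda\le0.9$, the critical number of time points is therefore $M(2-\lambda)^2/(2\lambda^2)$. At $\lambda=1/2$, every procedure fails with $4.49M$ time points, and a polynomial-time procedure succeeds with $4.51M$.

Persistent communities shorten the required history. At $\lambda=1/4$, the threshold falls from $24.5M$ when $\rho=0$ to about $9.6M$ when $\rho^2=1/2$.

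## 4 Conclusion

Under (1), we found matching algorithmic and low-degree thresholds for layer clustering for all fixed $G$ and $K$. For two communities, we also found the statistical threshold whenever $\lambda S\ne1$. The results show that estimating the communities is not a prerequisite for grouping the layers.

We did not treat the critical cases, unknown parameters, bounded $nMp$, or the statistical threshold for $K\ge3$ and $\lambda S<1$. The exponent in the running time grows near the threshold, and a practical version of the algorithm would be useful.

## Appendix

Appendices A and B prove Theorem 1, Appendix C proves Theorem 2, and Appendix D proves Corollary 1. Appendix E states two results from the literature.

The letter $C$ denotes constants independent of $M$. Let $Q_B=(\rho^{2|t-t'|})_{t,t'\le B}$. Comparison with the bi-infinite matrix gives $(Q_B^k)_{tt}\le f_k$. As $B\to\infty$, it also gives $\operatorname{tr}Q_B^k/B\to f_k$ and $\|Q_B\|\to S$.

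Choose $K$ vectors in $\mathbb R^{K-1}$ with Gram matrix $KI_K-\mathbf 1\mathbf 1^\top$, and let $v_{g,t}(i)$ be the one indexed by $z_{g,t}(i)$. These random vectors are centered, and
$$
X_e=\langle v_{c_m,t}(i),v_{c_m,t}(j)\rangle,\qquad \mathbb E\,v_{g,t}(i)v_{g',t'}(i)^\top=\mathbf 1\{g=g'\}\rho^{|t-t'|}I_{K-1}. \tag{A1}
$$

Let $\mathcal B$ be the set of labelings whose class sizes are all within $M^{2/3}$ of $M/G$. Call $(c,z)$ *typical* if $c\in\mathcal B$ and every matrix $n^{-1}\sum_iv_{g,t}(i)v_{g',t'}(i)^\top$ is within $n^{-1/3}$ of its mean. By Hoeffding's inequality and (1), this has probability $1-o(1)$.

We write $\mathbb E_*$ for expectation given a typical $(c,z)$. The law of $A$ given $c$ is $\mathbb P_c$, and the law with independent $\mathrm{Bernoulli}(p)$ entries is $\mathbb P_0$.

## A Proof of Theorem 1(a)

For labelings $c,c'$, let $R(c,c')_{gg'}=M^{-1}\#\{m:c_m=g,\ c'_m=g'\}$. Let
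$$
U^s_{c'}=\sum_{\mathcal C}\sigma^{|\mathcal C|}w(\mathcal C)Y_{\mathcal C},
$$
summed over the cycles of length at most $k_0$ in window $s$ on whose layers $c'$ is constant. This statistic is used in Appendix C. With $\lambda_M=nM\sigma^2/G$, put
$$
\Lambda_0=\frac{(K-1)^2\lambda_M^2N}{2M}\sum_{k=2}^{k_0}(k-1)\Big(\frac{\lambda_M}G\Big)^{k-2}\operatorname{tr}Q_B^k,
$$
$$
\xi_0(R)=(K-1)^2\sum_{k=2}^{k_0}\frac{\operatorname{tr}Q_B^k}{2k}\sum_{g,g'}(G\lambda R_{gg'})^k .
$$

**Lemma A1 (Cycle moments).** *Fix $B$ and $k_0$. There is $\nu\in(0,1/3]$ such that the following hold uniformly in all indices and labelings, for $a\ne b$ and $a'\ne b'$.*

*(i) $\mathbb E_*\Gamma^s_{ab}=\frac{\Lambda_0}{NM}\big(G\mathbf 1\{c_a=c_b\}+O(M^{-\nu})\big)$.*

*(ii) $\mathbb E_*(\Gamma^s_{ab})^2=(1+o(1))\frac{\Lambda_0}{NM}$, and $|\mathbb E_*\Gamma^s_{ab}\Gamma^s_{a'b'}|\le CM^{-|\{a,b,a',b'\}|}$.*

*(iii) $\mathbb E_*U^s_{c'}=\xi_0(R(c,c'))+o(1)$, and $\operatorname{Var}_*U^s_{c'}=\xi_0(R(c',c'))+o(1)$.*

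*(iv) Let $(Z_{c'})$ be the centered Gaussian process with covariance $\xi_0(R(c',c''))$. For fixed $j$ and bounded continuous $H$,*
$$
\mathbb E_0H(U^s_{c^1},\dots,U^s_{c^j})-\mathbb EH(Z_{c^1},\dots,Z_{c^j})\to0 .
$$

When $\Lambda>1$, we can fix $B,k_0,\zeta$ such that $\theta:=\lim(1-\zeta)\Lambda_0>1$. Let $\Pi$ be the orthogonal projection onto the span of the class indicators. Fix a unit vector $u\perp\mathbf 1$ in its range, so that $\|u\|_\infty^2\le C/M$.

**Lemma A2 (Path matrix).** *For fixed $\ell$, we have $u^\top Fu\to\theta^\ell$ in conditional probability. Moreover,*
$$
\mathbb E_*\|F\|_F^2\le(1+o(1))\theta^\ell M,\qquad \mathbb E_*\|Fu\|^2\le C_1\ell\theta^{2\ell}+o(1),
$$
*where $C_1$ does not depend on $\ell$.*

*Proof of Theorem 1(a)*: Condition on a typical $(c,z)$. Set $\delta=128\theta^{-\ell}$ and $\gamma=1/(512C_1\ell)$. We take $\ell$ large, so that $\delta$ is much smaller than any fixed power of $\gamma$. The constants $C$ below do not depend on $\ell$.

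*Initialization.* By Lemma A2, with probability at least $3/4-o(1)$,
$$
u^\top Fu\ge\theta^\ell/2,\qquad \|Fu\|^2\le8C_1\ell\theta^{2\ell},\qquad \|F\|_F^2\le8\theta^\ell M .
$$
Let $P$ project onto the eigenvectors of the compression of $F$ with eigenvalue above $\theta^\ell/4$. Its rank is at most $\delta M$, so its range lies in $E_0$. Also $\theta^\ell/2\le\theta^\ell/4+\|Pu\|\|Fu\|$, which gives $\|Pu\|^2\ge4\gamma$.

*Refinement.* Step 3 needs at most $C\sqrt\delta M+O(\log M)\le\zeta N$ windows, so enough are available. Let $P_j$ project onto $E_j$. Let $\gamma_j=\|\Pi P_j\|^2$ be the top eigenvalue of $P_j\Pi P_j$, with unit eigenvector $u_j\in E_j$. We have shown that $\gamma_0\ge4\gamma$.

Multiply the sum used in round $j$ by $N/(\Lambda_0N_j)$. By Lemma A1(i), the result is $\Pi+D_j$ plus a matrix of norm $O(M^{-\nu})$, where $D_j$ is centered and independent of $P_j$.

By Lemma A1(i) and (ii), the covariance matrix of the entries of $\Gamma^s$ has absolute row sums $O(M^{-2})$. The windows are conditionally independent, so $\mathbb E_*(x^\top D_jy)^2\le C/N_j$ for unit vectors $x,y$. With $\delta_j=d_j/M$, this yields
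$$
\mathbb E_*\|P_jD_jP_j\|_F^2\le Cd_j\delta_j^{1/2},\qquad \mathbb E_*\|P_jD_ju_j\|^2\le C\delta_j^{1/2}.
$$
The $\delta_j$ decrease geometrically. Outside an event of probability at most $C(\delta^{1/2}\gamma^{-2}+\delta^{1/4})\le1/4$, every round therefore satisfies
$$
\|P_jD_jP_j\|_F^2\le\gamma^2d_j/64,\qquad \|P_jD_ju_j\|\le\delta_j^{1/8}.
$$

By the first bound, $P_jD_jP_j$ has at most $d_j/4$ eigenvalues above $\gamma/4$. Since $\Pi$ has rank $G\le d_j/4$, Weyl's inequality shows that all discarded eigenvalues are at most $\gamma/2$.

By the second bound, $u_j$ is an approximate eigenvector of the compressed matrix, with eigenvalue $\gamma_j$ and residual at most $\delta_j^{1/8}+CM^{-\nu}$. As long as $\gamma_j\ge\gamma$, it follows that
$$
\sqrt{\gamma_j}-\sqrt{\gamma_{j+1}}\le\|(P_j-P_{j+1})u_j\|\le\frac2\gamma\big(\delta_j^{1/8}+CM^{-\nu}\big).
$$
These losses sum to at most $C\delta^{1/8}/\gamma+o(1)<\sqrt\gamma$. By induction, $\gamma_j\ge\gamma$ for every $j$.

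*Rounding.* The last subspace has dimension at most $4G$. Hence $\|\Pi x\|\ge\sqrt\gamma/2$ with probability bounded away from zero. Since $x\perp\mathbf 1$, the averages of $\sqrt Mx_a$ over some two classes then differ by at least $\sqrt\gamma/2$.

Clipping at $\pm1/\delta$ changes each average by at most $2G\delta$. So these two classes receive label 1 with frequencies that differ by at least $\delta\sqrt\gamma/8-o(1)$, with high probability. Matching them to labels 1 and 2 gives accuracy at least $(1+\delta\sqrt\gamma/8)/G-o(1)$. Accuracy is never below $1/G$, so weak recovery follows. ∎

### A.1 Proof of Lemma A1

We have $\mathbb E_*Y_e=\sigma X_e$ and $\mathbb E_*Y_e^2=1+o(1)$.

*Means.* Fix the layers and times of a cycle of length $k$. Summing $\prod X_e$ over all node sequences gives $n^k$ times the trace of a product of the empirical matrices in the definition of typicality. Sequences with a repeated node contribute $O(n^{k-1})$. By (A1), the sum over distinct nodes is
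$$
n^k\big(w(\mathcal C)\mathbf 1\{c\text{ is constant on the layers}\}+O(n^{-1/3})\big).
$$
Summing $w(\mathcal C)^2$ over times gives $(K-1)^2\operatorname{tr}Q_B^k$. Each cycle has $2k$ parametrizations, and the layers $a,b$ can be placed in $k(k-1)$ ways. Summing over the remaining layers proves (i) and the mean in (iii).

*Second moments.* Consider two cycles whose union has $d$ entries. After including the powers of $\sigma$, their joint moment and their covariance are both $O(\sigma^{2d})=O((nM)^{-d})$. The union uses at most $d$ layers. It uses at most $d$ nodes, because each node has degree at least two. Each prescribed layer removes a factor $M$ from the count, which proves the second bound in (ii).

If two different cycles share an entry, their union has fewer than $d$ nodes. If they share a layer but no entry, it has fewer than $d$ layers. Cycles with no common entry are conditionally independent. Hence only identical pairs contribute at leading order to $\mathbb E_*(\Gamma^s_{ab})^2$ and $\operatorname{Var}_*U^s_{c'}$. Counting them as above gives the stated values.

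*Normality.* Expand a mixed moment under $\mathbb P_0$. In a nonzero term, every entry occurs at least twice. Since $\sigma|Y_e|\le\epsilon$, an entry of multiplicity $j$ contributes at most $\sigma^2\epsilon^{j-2}$.

By the same count, a pattern survives in the limit only if all multiplicities equal two and the numbers of nodes, layers and distinct entries agree. The cycles then form disjoint identical pairs. This gives Wick's formula with covariance $\mathbb E_0U^s_{c'}U^s_{c''}=\xi_0(R(c',c''))+o(1)$. The covariances are bounded, so the method of moments along subsequences gives (iv) uniformly. ∎

### A.2 Proof of Lemma A2

Lemma A1(i) gives $\mathbb E_*F_{ab}=\theta^\ell G\mathbf 1\{c_a=c_b\}/M+o(1/M)$ for $a\ne b$. Hence $\mathbb E_*u^\top Fu\to\theta^\ell$.

To a pair of terms of $F$, associate the simple bipartite graph that joins each window to the layers in its factors. Each term traces a simple path of length $2\ell$. Expectations factor over windows, and a window of degree $j$ contributes $O(M^{-j})$ by Lemma A1.

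Since $N\asymp M$, all pairs with a given pattern contribute $O(M^{\#\text{vertices}-\#\text{edges}})$ in absolute value. For a connected pattern, this is $O(M)$ if it is a tree and $O(1)$ otherwise. The same bound holds for products of the two means.

Only pairs that share a window contribute to $\operatorname{Var}_*(u^\top Fu)$. These pairs are connected, so the variance is $O(\|u\|_\infty^4M)=o(1)$.

In $\mathbb E_*\|F\|_F^2$, the two paths have the same endpoints, so in a tree they coincide. By Lemma A1(ii), such pairs contribute at most $(1+o(1))\theta^\ell M$.

In $\mathbb E_*\|Fu\|^2$, the paths have the same starting layer. In a tree they share an initial segment and are otherwise disjoint, which leaves $2\ell+1$ patterns. Sum each pattern from the leaves inward. A step, shared or not, contributes at most $\theta+o(1)$. The only exception is a branching window, which occurs at most once and contributes at most $NM^2\cdot CM^{-3}\le C$. The starting layer contributes $M\|u\|_\infty^2\le C$. Each pattern thus contributes at most $C\theta^{2\ell}+o(1)$. ∎

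## B Proof of Theorem 1(b)

Let $D=\lfloor M^{\delta_*}\rfloor$. For a set $\alpha$ of entries, let $\mathrm{cum}_\alpha$ be the joint cumulant of $\chi_{12}$ and $(X_e)_{e\in\alpha}$. By Lemma A5, it suffices to prove that
$$
\sum_{1\le|\alpha|\le D}\tilde\sigma^{2|\alpha|}\mathrm{cum}_\alpha^2\le M^{-1/2}, \tag{A2}
$$
where
$$
\tilde\sigma^2=\frac{p\epsilon^2}{(1-\epsilon)(1-p-(K-1)p\epsilon)}=(1+o(1))\sigma^2 .
$$

A cumulant vanishes if its arguments split into two independent groups. We also use the following *contraction rule*. Suppose that all arguments outside a subfamily are $\mathcal F$-measurable, and that the product over each proper nonempty part of the subfamily has conditional mean zero given $\mathcal F$. Then the subfamily may be replaced by the conditional mean of its product. Indeed, every partition that splits the subfamily contributes zero to the cumulant.

**Step 1: separating distant times.** For each node, list the times of its entries in $\alpha$, and cut the list at gaps longer than $D^2$. Call the pieces *sites*. With probability at least $1-2DG\rho^{D^2}$, every relevant chain is redrawn in every such gap.

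Giving each site an independent copy of its node's chains therefore changes $\mathrm{cum}_\alpha$ by at most $D^{CD}\rho^{D^2}$. There are at most $M^{CD}$ sets $\alpha$, and $D\gg\log M$. At the cost of a factor 2 and an additive $1/M$ in (A2), we may thus take the sites to be independent.

View $\alpha$ as a multigraph on its sites. Within one component, all times lie in an interval of length $D^3$.

**Step 2: the contributing sets.** Call a layer a *joint* if it is 1 or 2, or if it is used by at least two entries. Call an entry *bound* if its layer is a joint, and *free* otherwise.

Form a multigraph $\mathcal H$ whose vertices are the components and the joints. Each bound entry gives an edge between its component and its layer. One further edge joins 1 and 2.

The cumulant vanishes unless the following three conditions hold.

- Every site has degree at least two. Otherwise, averaging over that site gives zero.
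- The graph $\mathcal H$ is connected. Otherwise, the arguments split into independent groups.
- Every vertex of $\mathcal H$ has degree at least two. For the joints 1 and 2, average $\chi_{12}$ over $c_1$ or $c_2$. For a component with one bound entry, class symmetry shows that the law of its variables does not depend on the class of that joint. They are therefore independent of the other arguments.

Define the nonnegative integers
$$
x=|E(\mathcal H)|-|V(\mathcal H)|,\qquad y=|\alpha|-\#\text{sites},\qquad L=1+x+y=O(D).
$$
Declare the following vertices of $\mathcal H$ *special*: the joints 1 and 2, all vertices of degree at least three, and all components with a site of degree at least three. Then also declare special every joint adjacent to a special component.

The sum of $\deg-2$ is $2x$ over the vertices of $\mathcal H$ and $2y$ over the sites. Hence the special vertices have total degree $O(L)$.

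A nonspecial component is 2-regular and has exactly two bound entries. Call it a *link*. The nonspecial vertices form $O(L)$ *chains* between special joints, and each chain alternates between links and joints of degree two.

In the special components, mark the sites of degree at least three and the endpoints of bound entries. The marked sites cut these components into $O(L)$ *strands*. A strand is either one bound entry or a path, possibly closed, of free entries.

**Step 3: contraction.** Consider a link $\mathcal C$ of length $k$ between joints $a$ and $b$. Average over its sites and the classes of its free layers. Every proper nonempty part has a site of degree one, so the contraction rule applies. By (A1), the result is $w(\mathcal C)G^{2-k}\mathbf 1\{c_a=c_b\}$. Subtracting a constant, which does not affect the cumulant, replaces the indicator by $\chi_{ab}$.

For given $a,b$, the squared coefficients of all links, weighted as in (A2), sum to at most
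$$
\sum_{k\ge2}\frac{k-1}2n^kM^{k-2}\tilde\sigma^{2k}G^{4-2k}(K-1)^2Tf_k=\frac{G^2}M(\Lambda+o(1))\le\frac{G^2}M .
$$
Here we used $\Lambda<1$, which also implies $\lambda S<G$.

Averaging over $c_b$ sends $\chi_{ab}$ to zero and $\chi_{ab}\chi_{ba'}$ to $\chi_{aa'}/G$. A chain of $j$ links therefore contracts to a single $\chi$ variable, with an additional coefficient $G^{1-j}$. For given $j$ and given end joints, the total weight of chains is at most
$$
M^{j-1}(G^2/M)^jG^{2-2j}=G^2/M .
$$

For a strand of $k$ free entries, average over its interior sites and the classes of its layers. It contracts to $G^{1-k}\prod_{l<k}\rho^{|t_l-t_{l+1}|}$ times a variable bounded by $K$. For given length, end nodes and first time, the total weight of such strands is at most
$$
n^{k-1}M^k\tilde\sigma^{2k}G^{2-2k}S^{k-1}\le G^2/n .
$$
A strand consisting of a given bound entry has weight $\tilde\sigma^2\le C/(nM)$.

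After the coefficients are extracted, $O(L)$ bounded variables remain. Their cumulant is at most $D^{CL}$ in absolute value.

**Step 4: counting.** The abstract arrangement of special vertices, marked sites, chains and strands, including their lengths, has at most $D^{CL}$ choices. Each marked site has at most $n$ choices of node. Each special joint other than 1 and 2 has at most $M$ choices. The first times of the strands have $T\le CM$ choices per special component, and $D^{CL}$ further choices.

The resulting exponent of $n$ is $\#\text{marked sites}-\#\text{strands}=-y$. The exponent of $M$ is
$$
(\#\text{special vertices}-2)-\#\text{bound entries in special components}-\#\text{chains}=-1-x .
$$
Both identities hold because suppressing a vertex of degree two preserves the number of edges minus the number of vertices. The left side of (A2) is therefore at most
$$
\frac1M+2\sum_{x,y\ge0}D^{C(1+x+y)}M^{-1-x}n^{-y}.
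$$
Since $\log n\asymp\log M$, this is at most $M^{-1/2}$ when $\delta_*$ is small and $M$ is large. ∎

## C Proof of Theorem 2

Except in the proof of part (c), let $K=2$ and $\lambda S<1$. We code communities by $\pm1$.

**Lemma A3 (Information bound).** *There is $\tilde\lambda=\lambda+o(1)$ such that the following holds for every $c\in\mathcal B$. If $A^{(u)}$ retains each entry independently with probability $u$, then*
$$
\mathbb E_c\big[\mathbb E_c[X_e\mid A^{(u)}]^2\big]\le\frac1n\sum_{k\ge1}(u\tilde\lambda)^kf_{k+1}.
$$
*Moreover, $\mathrm{KL}(\mathbb P_c\|\mathbb P_0)\le T\big(\xi(R_1)/2+o(1)\big)$.*

Part (b) follows by taking $u=1$, since $\mathbb P(c\notin\mathcal B)=O(1/n)$.

Conditioning on $c\in\mathcal B$ changes expected accuracies by $o(1)$ and the mutual information of any channel by $o(M)$. We therefore take $c$ uniform on $\mathcal B$. By monotonicity in the data, we may also round $T$ up or down to a multiple $NB$ of $B$.

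Let $A^s$ be the data in window $s$. Define the list of tensors
$$
\varphi(c)=\Big(\sqrt{a_kM^{-k}}\ \big(\mathbf 1\{c_{m_1}=\dots=c_{m_k}\}\big)_{m_1,\dots,m_k}\Big)_{2\le k\le k_0},\qquad a_k=\frac{(G\lambda)^k\operatorname{tr}Q_B^k}{2k}.
$$
Then $\langle\varphi(c),\varphi(c')\rangle=\xi_0(R(c,c'))$. Let each $W^s$ be $\varphi(c)$ plus independent standard Gaussian noise. As $B,k_0\to\infty$, we have $\xi_0/B\to\xi$ uniformly on matrices with entries in $[0,1/G]$.

**Lemma A4 (Gaussian comparison).** *Let $\eta>0$. For all sufficiently large $B,k_0$, and then all large $M$,*
$$
\sum_{s=1}^N\big|I(c;A^s\mid\mathcal F_s)-I(c;W^s\mid\mathcal F_s)\big|\le\eta T .
$$
*This holds both for $\mathcal F_s=(A^1,\dots,A^{s-1})$ and for $\mathcal F_s=(A^1,\dots,A^{s-1},W^{s+1},\dots,W^N)$.*

*Proof of Theorem 2(a)*:

**The mutual information.** Telescoping with the second choice of $\mathcal F_s$ gives
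$$
|I(c;A)-I(c;W^1,\dots,W^N)|\le\eta T.
$$
Apply Lemma A6 with $t=N/(2M)$ and with columns $\sqrt{a_k}\sum_ge_g^{\otimes k}\otimes\mathbf 1^{\otimes(k_0-k)}$. Its function $H$ equals $\xi_0$ on matrices whose entries sum to one. Its channel is therefore equivalent to $(W^1,\dots,W^N)$, and
$$
\frac1MI(c;W^1,\dots,W^N)\to\frac{\tau}{2B}\xi_0(R_1)-\sup_{R\succeq0}\Big\{\frac\tau{2B}H(R)-\psi^*(R)\Big\}. \tag{A3}
$$

We may restrict this supremum to the matrices $R(h)$. Convexity gives $\psi^*(R(h))=J(h)\ge0$. Also $\psi^*(R)=\infty$ unless $R\preceq R_1$.

If $R\prec R_1$, the supremum defining $\psi^*(R)$ is attained, because $i(h)\le\log G$. A maximizer satisfies $R(h)\succeq R$ and $\langle h,R(h)-R\rangle=0$. Thus $\psi^*(R)=J(h)$ and $H(R)\le H(R(h))$. The remaining $R\preceq R_1$ are handled by shrinking them slightly, since $\psi^*$ is nondecreasing and $H$ is continuous.

Letting $B,k_0\to\infty$ in (A3) now proves (3). Put $\Xi=[\xi(R_1)-\xi(R_0)]/2$. Taking $h=0$ and using the definition of $\tau_{\rm stat}$ gives
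$$
\mathcal I(\tau)\le\Xi\tau,\quad\text{with equality if and only if }\tau\le\tau_{\rm stat}. \tag{A4}
$$

**Overlap and recovery.** For data $\mathcal F$, let $c'$ be a posterior sample and define
$$
\Omega(\mathcal F)=\frac1{M^2}\sum_{a,b}\mathbb E\big[\mathbb E[\chi_{ab}\mid\mathcal F]^2\big]=\mathbb E\|R(c,c')-R_0\|_F^2+o(1).
$$
This quantity increases with $\mathcal F$. For every set $\mathcal S$ of layers computed from $A$,
$$
\mathbb E\sum_g\Big(\#\{a\in\mathcal S:c_a=g\}-\frac{|\mathcal S|}G\Big)^2=\mathbb E\sum_{a,b\in\mathcal S}\chi_{ab}\le M^2\sqrt{\Omega(A)} .
$$
So weak recovery is impossible if $\Omega(A)\to0$.

Conversely, let $c,c'\in\mathcal B$ and $R=R(c,c')$. The matrix $GR$ is within $o(1)$ of a doubly stochastic matrix. Writing the latter as a mixture of permutation matrices gives
$$
\mathrm{acc}(c',c)\ge G\|R\|_F^2-o(1)=\frac1G+G\|R-R_0\|_F^2-o(1). \tag{A5}
$$
So a posterior sample achieves weak recovery if $\liminf\Omega(A)>0$.

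**Overlap and information.** Put $\Xi_0=[\xi_0(R_1)-\xi_0(R_0)]/2$ and $\tilde\varphi=\varphi-\mathbb E[\varphi(c)\mid\mathcal F]$. For a fresh Gaussian observation $W$,
$$
\tfrac12\mathbb E\|\tilde\varphi(c)\|^2-\log\mathbb Ee^{\langle\tilde\varphi(c),\tilde\varphi(c')\rangle}\le I(c;W\mid\mathcal F)\le\tfrac12\mathbb E\|\tilde\varphi(c)\|^2. \tag{A6}
$$
Indeed, the mutual information equals the right side minus the expected relative entropy of the centered observation from pure noise. That relative entropy is nonnegative, and Jensen's inequality bounds it by the logarithmic term.

We have $\mathbb E\|\tilde\varphi(c)\|^2=\xi_0(R_1)-\mathbb E\,\xi_0(R(c,c'))+o(1)$. Keep the $k=2$ term of $\xi_0$ exactly, and apply convexity to the others. This gives
$$
I(c;W\mid\mathcal F)\le\Xi_0-\frac{G^2\lambda^2B}8\,\Omega(\mathcal F)+o(1). \tag{A7}
$$
If $\Omega(\mathcal F)\to0$, then $\langle\varphi(c),\varphi(c')\rangle$ converges in $L^1$ to the constant $\xi_0(R_0)$. The bounded centered inner product in (A6) then tends to zero in $L^1$, so $I(c;W\mid\mathcal F)\to\Xi_0$.

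**The threshold.** Let $\tau>\tau_{\rm stat}$, and suppose that $\Omega(A)\to0$ along a subsequence. The same then holds uniformly for all initial segments of $A$. Lemma A4 with the first choice of $\mathcal F_s$ gives $\mathcal I(\tau)=\Xi\tau$, since $\Xi_0/B\to\Xi$. This contradicts (A4).

Let $\tau<\tau'<\tau_{\rm stat}$, and suppose that $\Omega(A)\ge\omega_0>0$ along a subsequence. Continue the process to time $\lfloor\tau'M\rfloor$. Every added window has $\Omega(\mathcal F_s)\ge\omega_0$. Lemma A4 and (A7) give
$$
\mathcal I(\tau')\le\Xi\tau'-G^2\lambda^2\omega_0(\tau'-\tau)/8,
$$
which again contradicts (A4). ∎

*Proof of Theorem 2(c)*: Fix $B$ with $\lambda\|Q_B\|>1$. Then $V=\xi_0(R_1)\to\infty$ as $k_0\to\infty$. For $c'\in\mathcal B$, Lemma A1(iii) and (A5) give
$$
\mathbb E_*U^s_c=V+o(1),\qquad \mathbb E_*U^s_{c'}\le V\,\mathrm{acc}(c',c)+o(1),\qquad \operatorname{Var}_*U^s_{c'}=V+o(1).
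$$
Here we used $(GR_{gg'})^k\le(GR_{gg'})^2+o(1)$.

Fix $\eta>0$. Output any $c'\in\mathcal B$ for which $U^s_{c'}\ge(1-\eta/2)V$ in at least half of the windows. By Chebyshev's inequality, the truth fails in a given window with probability at most $5/(\eta^2V)$. A labeling of accuracy at most $1-\eta$ passes with at most the same probability.

The windows are independent given $(c,z)$. The total error probability is therefore at most $G^M2^N(5/(\eta^2V))^{N/2}$, which tends to zero when $k_0$ is large. Letting $\eta\to0$ slowly completes the proof. ∎

### C.1 Proof of Lemma A3

We use the comparison with erasure channels of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020).

Let $x$ be a target, $X$ a latent sign, $O$ a binary observation that depends on everything else only through $X$, and $\mathcal F$ the other data. Write $\mathbb E[x\mid\mathcal F,X]=a+bX$. Observing $O$ increases the mean square of the posterior mean of $x$ by
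$$
\mathbb E\Big[b^2\,\frac{\operatorname{Cov}(X,O\mid\mathcal F)^2}{\operatorname{Var}(O\mid\mathcal F)}\Big].
$$
Revealing $X$ with probability $\eta$ increases it by $\eta\,\mathbb E[b^2\operatorname{Var}(X\mid\mathcal F)]$. The second gain is at least the first in two cases.

- For $O=A_e$, we may take $\eta=\tilde\sigma^2$, because the covariance is $p\epsilon\operatorname{Var}(X\mid\mathcal F)$.
- If $O$ is $X$ times an independent sign of mean $\rho$, we may take $\eta=\rho^2$, because $\operatorname{Var}(O\mid\mathcal F)\ge\operatorname{Var}(X\mid\mathcal F)$.

First replace the entries one by one, so that each $X_e$ is revealed with probability $u\tilde\sigma^2$. Only the class of the target matters, and we omit its index.

Next, give the observer independent uniform signs $y_t(i)$, and put $\tilde z_t(i)=y_t(i)z_t(i)$. The $\tilde z_t(i)$ are independent uniform signs, independent of $z$. Up to known signs, the target and the revealed variables are products of two of them.

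Knowing $y$ amounts to knowing the $y_1(i)$, which are uninformative, and the products $y_t(i)y_{t+1}(i)$. Each such product is $\tilde z_t(i)\tilde z_{t+1}(i)$ times an independent sign of mean $\rho$. Replace it by revealing $\tilde z_t(i)\tilde z_{t+1}(i)$ with probability $\rho^2$.

The squared posterior mean is now the indicator that $(i,t)$ and $(j,t)$ are connected by revealed products. Take a union bound over self-avoiding paths with $k$ network edges. Their nodes and layers contribute at most $(u\tilde\lambda)^k/n$, where $\tilde\lambda=n\tilde\sigma^2(M/G+M^{2/3})$. Their $k+1$ temporal segments contribute at most $(Q_T^{k+1})_{tt}\le f_{k+1}$. This proves the first claim.

For the second, reveal the entries at independent uniform times in $[0,1]$ and use the chain rule. An entry whose $X_e$ has current posterior mean $x$ contributes at most $(1+o(1))\sigma^2x^2/2$. Therefore
$$
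\mathrm{KL}(\mathbb P_c\|\mathbb P_0)\le(1+o(1))\frac{MTn\sigma^2}4\int_0^1\sum_{k\ge1}(u\tilde\lambda)^kf_{k+1}\,du=T\Big(\frac{\xi(R_1)}2+o(1)\Big).\qquad∎
$$

### C.2 Proof of Lemma A4

**A bounded approximation to the likelihood.** Let $\bar U^s_c$ be $U^s_c$ clipped to $[-b,b]$, and put $L_c=e^{\bar U^s_c}/\mathbb E_0e^{\bar U^s_c}$. By Lemma A1(iii) and (iv), for large $b$ and then large $M$,
$$
\mathbb E\log L_c(A^s)\ge\xi_0(R_1)/2-1 .
$$
Let $\Delta_s$ be the expected relative entropy of the law of $A^s$ given $(c,\mathcal F_s)$ from $L_c\mathbb P_0$. Given $c$, the Gaussian observations are independent of $A$. The chain rule and Lemma A3 therefore give
$$
\sum_s\Delta_s=\mathbb E\,\mathrm{KL}(\mathbb P_c\|\mathbb P_0)-\sum_s\mathbb E\log L_c(A^s)\le\eta'T, \tag{A8}
$$
where $\eta'=\frac12[\xi(R_1)-\xi_0(R_1)/B]+2/B$. This tends to zero as $B,k_0\to\infty$.

Let $\mu$ be the posterior of $c$ given $\mathcal F_s$. Put $L_\mu=\int L_{c'}\,d\mu(c')$ and $\Psi=\log(L_c/L_\mu)$. Then
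$$
\mathbb E\Psi\le I(c;A^s\mid\mathcal F_s)\le\mathbb E\Psi+\Delta_s . \tag{A9}
$$
Both bounds follow from nonnegativity of relative entropy. The first compares the updated posterior with $\mu(c)L_c/L_\mu$. The second compares the law of $A^s$ given $\mathcal F_s$ with $L_\mu\mathbb P_0$.

**An exponential moment.** Let $\mathcal L_c$ be the density of $N(\varphi(c),I)$ relative to $N(0,I)$. Let $\mathcal L_\mu$ be its $\mu$-average, and let $\iota(c,\mu)$ be the relative entropy of the first law from the second.

Fix $\beta\in[-1,1]$. We claim that for large $b$ and then large $M$, uniformly over $c\in\mathcal B$ and laws $\mu$ on $\mathcal B$,
$$
\log\mathbb E_0[L_ce^{\beta\Psi}]\le\beta\,\iota(c,\mu)+C_2\beta^2B+1, \tag{A10}
$$
where $C_2$ depends only on $G,\lambda,r$.

The function $\log(\mathcal L_c/\mathcal L_\mu)$ has Lipschitz constant at most $2\max_{\mathcal B}\|\varphi\|$, and $\|\varphi\|^2\le B\xi(R_1)+o(1)$ on $\mathcal B$. Gaussian concentration thus proves (A10), without the last term, for $\mathbb E[\mathcal L_c^{1+\beta}\mathcal L_\mu^{-\beta}]$. For fixed $B$, this expectation is bounded away from zero by Jensen's inequality. It remains to show that it approximates $\mathbb E_0[L_c^{1+\beta}L_\mu^{-\beta}]$.

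Define $\hat L_c$ in the same way as $L_c$, with $Z_c=\langle\varphi(c),Z\rangle$ in place of $U_c^s$, where $Z\sim N(0,I)$. For nonnegative integers $i,j$,
$$
\mathbb E_0L_c^iL_\mu^j=\int\mathbb E_0[L_c^iL_{c^1}\cdots L_{c^j}]\,d\mu^{\otimes j}.
$$
By Lemma A1(iv), this differs from $\mathbb E\hat L_c^i\hat L_\mu^j$ by $o(1)$, uniformly in $c$ and $\mu$. All these variables lie in $[e^{-2b},e^{2b}]$. Polynomial approximation extends the comparison to the function $x^{1+\beta}y^{-\beta}$.

As $b\to\infty$, we have $\hat L_c-\mathcal L_c\to0$ in $L^2$, uniformly in $c$ and $M$. Every fixed positive or negative moment stays bounded. By Jensen's inequality, the same is true of the $\mu$-averages. This proves (A10).

**Conclusion.** Condition on $(c,\mathcal F_s)$, and apply the inequality $\mathbb E_P\phi\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^\phi$ with $P'=L_c\mathbb P_0$ and $\phi=\pm\sqrt{\eta'}\,\Psi$. Since $\mathbb E\,\iota(c,\mu)=I(c;W^s\mid\mathcal F_s)$, (A10) gives
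$$
|\mathbb E\Psi-I(c;W^s\mid\mathcal F_s)|\le\frac{\Delta_s+1}{\sqrt{\eta'}}+C_2\sqrt{\eta'}B .
$$
Sum over $s$, and use (A8), (A9) and $N\le\eta'T$. The sum in the lemma is at most $(\eta'+(2+C_2)\sqrt{\eta'})T$, which is at most $\eta T$ for large $B,k_0$. ∎

## D Proof of Corollary 1

The formula for $\tau_{\rm alg}$ follows from its definition. For $G=2$, the channel with matrix $h$ is equivalent to observing $\sqrt\gamma x+Z$, where $x$ is a uniform sign and $\gamma=(e_1-e_2)^\top h(e_1-e_2)/4$.

Let $\hat x$ be the posterior mean, so that $q=q(\gamma)=\mathbb E\hat x^2$. The diagonal and off-diagonal entries of $R(h)$ are $(1+q)/4$ and $(1-q)/4$. Summing the series for $\xi$ gives
$$
\xi(R(h))-\xi(R_0)=-\int\log(1-\kappa^2q^2),\qquad J=i-\frac\gamma2(1-q).
$$
The derivatives in $\gamma$ are $i'=(1-q)/2$ and $q'=\mathbb E(1-\hat x^2)^2$ (Guo et al., 2011). The first identity gives $2J=\int_0^q\gamma(y)\,dy$, which proves the formula for $\tau_{\rm stat}$. Letting $q\to0$ shows that $\tau_{\rm stat}\le\tau_{\rm alg}$.

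The second identity gives $q'\le1-q$, so $\gamma(q)\ge-\log(1-q)$. Grouping the terms $j=2k-1$ and $j=2k$, we obtain
$$
2\int_0^q\gamma(y)\,dy\ge\sum_{j\ge2}\frac{2q^j}{j(j-1)}\ge q^2+\sum_{k\ge2}\frac{q^{2k}}{k(k-1)} .
$$
If $\lambda S\le0.9$, then $\kappa^2\le81/121<3^{-1/3}$. Hence $\kappa^{2(k-1)}\le1/(k-1)$ for all $k\ge2$, and
$$
-\log(1-\kappa^2q^2)\le2\kappa^2\int_0^q\gamma(y)\,dy.
$$
Averaging over $\omega$ gives $\tau_{\rm stat}\ge\tau_{\rm alg}$.

If $r=1$ and $0.99\le\lambda<1$, then $0<1-\kappa^2<1/16$. Use $J\le\log2$ and let $q\to1$. This gives $\tau_{\rm stat}<2\log2/\log16=1/2<1/(2\kappa^2)=\tau_{\rm alg}$. ∎

## E Auxiliary lemmas

**Lemma A5 (Schramm and Wein, 2022).** *Let $x$ be bounded. Given $(x,P)$, let the $A_e\sim\mathrm{Bernoulli}(P_e)$ be independent, with $P_e\in[p_0,p_1]\subset(0,1)$. Every polynomial $\Phi$ of degree at most $D$ satisfies*
$$
(\mathbb E[\Phi(A)x])^2\le\mathbb E\,\Phi(A)^2\sum_{|\alpha|\le D}\frac{\mathrm{cum}(x,(P_e)_{e\in\alpha})^2}{(p_0(1-p_1))^{|\alpha|}} .
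$$

We recall the argument. Independently of $(x,P)$, force $A_e$ to be 1 with probability $p_0$ and to be 0 with probability $1-p_1$. Otherwise, draw it with success probability $(P_e-p_0)/(p_1-p_0)$. Let $u_e$ equal $1/p_0$, $-1/(1-p_1)$ and $0$ in these three cases.

The $u_e$ are independent and centered, with $\mathbb E[u_eA_e\mid x,P]=1$ and $\mathbb Eu_e^2\le1/(p_0(1-p_1))$. Put $u=\sum_{|\alpha|\le D}\mathrm{cum}(x,(P_e)_{e\in\alpha})\prod_{e\in\alpha}u_e$. The moment–cumulant formula gives $\mathbb E[u\Phi]=\mathbb E[x\Phi]$, and Cauchy–Schwarz gives the bound.

**Lemma A6 (Chen et al., 2022, Theorem 1.1, Remark 1.2, equation (2.2), Lemmas 2.3 and 4.2).** *Let $\mathbf X\in\mathbb R^{M\times G}$ have independent rows, uniform on $\{e_1,\dots,e_G\}$. Fix a matrix $\mathsf A$ with $G^{k_0}$ rows, and observe $\sqrt{2t/M^{k_0-1}}\,\mathbf X^{\otimes k_0}\mathsf A$ in standard Gaussian noise. Define*
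$$
H(R)=\langle\mathsf A\mathsf A^\top,R^{\otimes k_0}\rangle,\qquad \psi(h)=\tfrac12\langle h,R_1\rangle-i(h),\qquad \psi^*(R)=\sup_{h\succeq0}\{\tfrac12\langle h,R\rangle-\psi(h)\}.
$$
*The mutual information divided by $M$ converges, locally uniformly in $t$, to*
$$
tH(R_1)-\sup_{R\succeq0}\{tH(R)-\psi^*(R)\}.
$$
*The function $H$ is nondecreasing on positive semidefinite matrices. The function $\psi$ is convex and continuously differentiable, with $\nabla\psi(h)=R(h)/2$.*

The cited paper states the limit for the free energy, which is the supremum above. Its matrix parameter is our $h/2$.

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability* 30.

Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. *Electronic Journal of Probability* 23.

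Chen, H.-B., Mourrat, J.-C. and Xia, J. (2022). Statistical inference of finite-rank tensors. *Annales Henri Lebesgue* 5. arXiv:2104.05360.

Fan, X., Pensky, M., Yu, F. and Zhang, T. (2022). ALMA: Alternating minimization algorithm for clustering mixture multilayer network. *Journal of Machine Learning Research* 23.

Ghasemian, A., Zhang, P., Clauset, A., Moore, C. and Peel, L. (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Physical Review X* 6.

Gong, S., Huang, D. and Li, Z. (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Transactions on Information Theory* 57.

Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.

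Huang, M., Su, W., Wu, S., Guo, X. and Zhang, H. (2026). Multilayer-dynamic network clustering with application to world trade data. arXiv:2607.05770.

Jing, B.-Y., Li, T., Lyu, Z. and Xia, D. (2021). Community detection on mixture multilayer networks via regularized tensor decomposition. *Annals of Statistics* 49.

Le Minh, T. (2027). Learning from multiple networks at the community recovery boundary. arXiv:2612.46457.

Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Annals of Statistics* 52.

Lyu, Z., Li, T. and Xia, D. (2023). Optimal clustering of multi-layer networks under mixture block models. arXiv:2311.15598.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* 162.

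Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* 2.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics* 50.

Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.

Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
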